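# Spurious Lags: The BIC-Tuned Adaptive LASSO under GARCH Errors

Claude

*Autonomous unpublished manuscript*

JEL: C22, C52.

Keywords: adaLASSO, BIC, order selection, GARCH, tail index.

**Abstract:** We determine which lags the adaptive LASSO (adaLASSO) selects when it is tuned by the BIC and the errors follow a finite-variance GARCH(1,1) process with symmetric innovations. The model is an autoregression with $T$ observations and $T^a$ candidate lags, $a<1/2$. The procedure is model selection consistent if and only if the errors have a finite fourth moment. If their tail index $\kappa$ lies between $2+2a$ and $4$, it selects the first $c\log T$ lags, up to $o_p(\log T)$ exceptions. The constant $c$ is explicit and does not depend on the true autoregression. If $\kappa<2+2a$, it selects $T^{1+a-\kappa/2+o_p(1)}$ lags. The classical BIC order estimate is asymptotic to the same $c\log T$ for all $2<\kappa<4$. Finally, multiplying the BIC penalty by the sample kurtosis restores consistency for every $\kappa>2$, and the polynomial order of this penalty cannot be reduced.

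## 1. Introduction

We consider lag selection in an autoregression with GARCH errors when the number of candidate lags increases with the sample size. Medeiros and Mendes (2016) showed that the adaLASSO of Zou (2006) is model selection consistent under conditional heteroskedasticity if its hyper-parameters obey certain rates. They implement it with a LASSO first step and choose the hyper-parameters by the BIC. In Section 6 of their discussion paper they conjecture that this choice is consistent. With lagged regressors, their moment condition DGP(4) admits every finite-variance GARCH process considered here, although their explicit rates are informative only when the fourth moment is finite.

This suggests a question. If the fourth moment is infinite, *which* lags does the procedure select?

We show that the answer is, to first order, deterministic and governed by the volatility equation alone. Let $A$ be the random multiplier of the GARCH recursion and $\kappa\in(2,4)$ the tail index. Unless there are very many candidates, the selected set is essentially $\{1,\dots,\lfloor L\rfloor\}$, where

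$$L=\frac{1-\kappa/4}{-\log \mathbb E(A^{\kappa/4})}\,\log T. \tag{1}$$

We also locate the number of candidates at which this logarithmic law gives way to a power law. We prove the conjecture in our model when the fourth moment is finite and disprove it otherwise, including at $\kappa=4$. A simple change of penalty makes the procedure consistent throughout.

Earlier work on the BIC mostly gives sufficient conditions for consistency. Wang et al. (2009) and Zhang et al. (2010) treat the tuning of shrinkage estimators with independent data. Chen and Chen (2008) identify $T^{1/2}$ as the critical number of candidates, and Reale et al. (2026) find the same barrier in Gaussian vector autoregressions. This is why we take $a<1/2$. For order selection, Pötscher (1989) allows time-dependent variances, and Huang et al. (2022) cover ARFIMA models with a class of conditionally heteroskedastic errors. Mendes (2026) allows martingale difference errors under an exponential moment condition. Heavy tails alone are not the obstacle: with independent infinite-variance errors even the AIC is consistent (Knight 1989). Ziel (2016) reweights the adaLASSO by estimated volatilities, assuming that these have a finite fourth moment.

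The closest results are those of Davis and Mikosch (1998), Mikosch and Stărică (2000), and Zhang and Ling (2015). They show that sample autocorrelations and least squares estimates at *fixed* lags converge at rate $T^{1-2/\kappa}$ when $2<\kappa<4$. Some overfitting can be anticipated from this rate. Its extent, however, depends on lags that grow with $T$. The constant in (1) comes from a large-deviation trade-off between the height and the duration of a volatility burst, which fixed-lag limits do not capture. To our knowledge, the growth laws and the necessary and sufficient condition below are new.

Section 2 gives the notation and assumptions, and Section 3 the main results. Section 4 discusses the penalty, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendices.

## 2. Definitions, Notation and Assumptions

Consider the model

$$y_t=\sum_{j=1}^p\theta_{0,j}y_{t-j}+u_t,\qquad u_t=h_t^{1/2}\varepsilon_t,\qquad h_t=\omega+\alpha u_{t-1}^2+\beta h_{t-1}.$$

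Write $A_t=\alpha\varepsilon_t^2+\beta$, so that $h_t=\omega+A_{t-1}h_{t-1}$. Let $A$ be a copy of $A_t$ and put $\Lambda(s)=\log\mathbb E A^s$. The set of relevant lags is $S=\{j:\theta_{0,j}\ne0\}$, which may be empty.

**Assumption (DGP).** *The process is the stationary solution of the model, and:*

1. *The order $p$ is fixed, and $\phi(B)=\sum_{i=0}^p\phi_iB^i=1-\sum_j\theta_{0,j}B^j$ has no zero in the closed unit disc.*
2. *The $\varepsilon_t$ are IID with a symmetric density and unit variance. Moreover, $\omega>0$, $\alpha>0$, $\beta\ge0$ and $\alpha+\beta<1$.*
3. *There is $\kappa>0$ with $\mathbb EA^{\kappa/2}=1$, and $\mathbb E|\varepsilon_t|^{\kappa'}<\infty$ for some $\kappa'>\kappa$.*

The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda(1)<0$. Hence $\kappa>2$. By Lemma 7(a), $\mathbb E|u_t|^q<\infty$ exactly when $q<\kappa$. We write $\sigma^2=\mathbb Eu_t^2$.

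**Assumption (DESIGN).** *The candidates are $x_t=(y_{t-1},\dots,y_{t-n})'$, $t=1,\dots,T$, where $n=\lfloor T^a\rfloor$ and $0<a<1/2$.*

Let $\mathrm{RSS}(\theta)=\sum_{t=1}^T(y_t-\theta'x_t)^2$, and let $|\theta|_0$ be the number of non-zero coordinates of $\theta$. For a penalty $P$, define

$$\mathrm{IC}(\theta)=T\log[\mathrm{RSS}(\theta)/T]+P|\theta|_0 .$$

The BIC has $P=\log T$. Both estimation steps minimize

$$\mathrm{RSS}(\theta)+\lambda\sum_{j=1}^nw_j|\theta_j|. \tag{2}$$

The initial estimate $\theta_I$ has the smallest IC among the solutions with $w_j=1$ and $\lambda\ge0$. The adaLASSO estimate $\hat\theta$ has the smallest IC among the solutions with $w_j=|\theta_{I,j}|^{-\tau}$, $\lambda\geq0$, and $\tau$ in a fixed finite subset of $(0,\infty)$. Ties are broken arbitrarily.

Coordinates with $\theta_{I,j}=0$ are held at zero in the second step, also when $\lambda=0$. That choice of $\lambda$ refits the initial model by least squares, so

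$$\mathrm{IC}(\hat\theta)\le \mathrm{IC}(\theta_I). \tag{3}$$

Let $\hat S$ be the support of $\hat\theta$, and let $\hat\theta_{ols}$ be the least squares estimate supported on $S$.

## 3. Main Results

Throughout this section $P=\log T$.

**Theorem 1.** *Under Assumptions DGP and DESIGN, $\Pr(\hat S=S)\to1$ if and only if $\mathbb Eu_t^4<\infty$. In that case $\sqrt T\|\hat\theta-\hat\theta_{ols}\|\to0$ in probability. Otherwise, $\liminf_T\Pr(p+1\in\hat S)>0$.*

The next theorem is the main result. The symbol $\triangle$ denotes symmetric difference.

**Theorem 2.** *Under Assumptions DGP and DESIGN, suppose that $\kappa<4$, and define $L$ by (1).*

*(a) If $a<\kappa/2-1$, then*
$$\big|\hat S\,\triangle\,\{1,\dots,\lfloor L\rfloor\}\big|=o_p(\log T).$$

*(b) If $a\ge\kappa/2-1$, then $\log|\hat S|/\log T\to1+a-\kappa/2$ in probability.*

The two cases have different sources. In (a), each spurious lag joins two observations in one volatility burst. In (b), most spurious lags join a burst to an unrelated large observation.

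The logarithmic law also holds without shrinkage. Let $\mathrm{RSS}_k$ be the minimum of $\mathrm{RSS}$ over vectors supported on $\{1,\dots,k\}$. Let $\hat p$ be the smallest minimizer of $T\log(\mathrm{RSS}_k/T)+k\log T$ over $0\le k\le n$.

**Theorem 3.** *Under Assumptions DGP and DESIGN, if $\kappa<4$, then*
$$\frac{\hat p}{\log T}\to\frac{1-\kappa/4}{-\log\mathbb E(A^{\kappa/4})}\quad\text{in probability.}$$

## 4. Selection of the Penalty

A consistent penalty can be found without estimating $\kappa$ or the volatilities. Let
$$\hat K=T\sum_{t=1}^Ty_t^4\Big/\Big(\sum_{t=1}^Ty_t^2\Big)^2$$
be the sample kurtosis of the observed series.

**Theorem 4.** *Suppose that Assumptions DGP and DESIGN hold.*

*(a) If $P=\hat K\log T$, then $\Pr[\operatorname{sign}(\hat\theta)=\operatorname{sign}(\theta_0)]\to1$. For $\kappa<4$, this penalty equals $T^{4/\kappa-1+o_p(1)}$.*

*(b) Let $\kappa<4$ and $\delta>0$. If a possibly random penalty satisfies $\log T\le P\le T^{4/\kappa-1-\delta}$ with probability tending to one, then $\Pr(p+1\in\hat S)\to1$.*

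Thus the usual high-dimensional corrections, such as $P=\log T+2\log n$, do not restore consistency. When $\kappa>4$, the statistic $\hat K$ converges, and the penalty in (a) has the same order as the BIC penalty.

## 5. Examples

**5.1. Gaussian ARCH(1).** Here $\mathbb EA^s=(2\alpha)^s\Gamma(s+1/2)/\sqrt\pi$. BIC tuning is consistent exactly when $\alpha<1/\sqrt3$. At $\alpha=\pi^{1/3}/2\approx0.73$ we have $\kappa=3$ and $L\approx0.65\log T$.

**5.2. Persistent GARCH(1,1).** The condition in Theorem 1 reads
$$(\alpha+\beta)^2+\alpha^2(\mathbb E\varepsilon_t^4-1)<1.$$
The errors simulated by Medeiros and Mendes have standardized $t(5)$ innovations and $(\alpha,\beta)=(0.05,0.90)$, so the left side is $0.9225$. For $(0.12,0.83)$, which has the same persistence, it is $1.0177$, and consistency fails.

The constant in (1) can be arbitrarily large. Take Gaussian innovations, fix $\kappa\in(2,4)$, and let $\alpha\to0$, adjusting $\beta$ accordingly. A second-order expansion gives $\Lambda(s)=\alpha^2s(s-\kappa/2)+o(\alpha^2)$. Hence $L/\log T\sim4(4-\kappa)/(\kappa\alpha)^2$.

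## 6. Conclusion

In this model, the fourth moment is the exact boundary for BIC tuning of the adaLASSO. For $\kappa<4$, the size of the selected model is determined to first order by the volatility process and the number of candidates. Scaling the penalty by the sample kurtosis removes the spurious lags. The results are pointwise and asymptotic. The proofs use symmetry of the innovations and do not cover exogenous regressors.

## Appendix A. Sample Autocovariances at Growing Lags

The constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. We write $X\prec Y$ if $X/(T^\delta Y)\to0$ in probability for every $\delta>0$. A term is *negligible* if it is $O_p(T^{-C})$ for every $C$. The norm $\|\cdot\|$ is Euclidean. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. Set

$$\bar\kappa=\min(\kappa,4),\quad \zeta=T^{2/\bar\kappa-1},\quad r=(\mathbb EA^{\bar\kappa/4})^{2/\bar\kappa}<1,\quad \chi_k=\zeta r^k+T^{-1/2},$$
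$$d=1+a-\bar\kappa/2,\qquad m=\lceil(\log T)^{5/4}\rceil .$$

For $\kappa<4$, definition (1) says that $\zeta r^L=T^{-1/2}$. Terms that decay geometrically in $m$ are negligible.

Let $\mathcal A$ be the $\sigma$-field generated by all the $|\varepsilon_t|$. Every $|u_t|$ is $\mathcal A$-measurable. Given $\mathcal A$, the signs $s_t$ of the $u_t$ are independent and uniform. So are the products $s_ts_{t-k}$ for each fixed $k\ge1$.

Define $\hat\Gamma_{kl}=T^{-1}\sum_{t=1}^Tu_{t-k}u_{t-l}$, $\gamma_k=\hat\Gamma_{0k}$, and $V_k=\sum_{t=1}^Tu_t^2u_{t-k}^2$. Also put
$$\gamma_k^*=\max_I\,T^{-1}\Big|\sum_{t\in I}(u_tu_{t-k}-\sigma^21_{k=0})\Big|,$$
where $I$ ranges over intervals in $[-T,T]$. Then $|\hat\Gamma_{kl}-\sigma^21_{k=l}|\le\gamma^*_{|k-l|}$ for $k,l\le T$.

Write $y_t=\sum_{i\geq0}\psi_iu_{t-i}$, where the $\psi_i$ decay geometrically. For a sequence $v=(v_k)_{k\ge1}$, let $(\Psi v)_j=\sum_{k\ge j}\psi_{k-j}v_k$, $1\le j\le n$. The map $\Psi$ is bounded on every $\ell_q$, uniformly in $n$. Let $\hat\Omega=T^{-1}\sum_tx_tx_t'$ and $\Omega=\mathbb E\hat\Omega$. The score is
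$$g(\theta)=T^{-1}\sum_tx_t(y_t-\theta'x_t)=\Psi\gamma-\hat\Omega(\theta-\theta_0).$$

Iterating the volatility equation gives
$$h_t=\Pi_{t,k}h_{t-k}+R_{t,k},\qquad \Pi_{t,k}=A_{t-1}\cdots A_{t-k},\qquad R_{t,k}=\omega\sum_{i=0}^{k-1}\Pi_{t,i}. \tag{4}$$
The variable $\bar u_t=|\varepsilon_t|R_{t,m}^{1/2}\le|u_t|$ depends only on $\varepsilon_{t-m+1},\dots,\varepsilon_t$. Since $\mathbb E(h_t-R_{t,m})=\sigma^2(\alpha+\beta)^m$, Lemma 7(a) gives, for large $T$,
$$\Pr(R_{t,m}\ge x)\ge cx^{-\kappa/2},\qquad \Pr(\bar u_t^2\ge x)\ge cx^{-\kappa/2},\qquad 1\le x\le T. \tag{5}$$

### A.1. Upper bounds

**Lemma 1.**

*(a) For every $\delta>0$ and $k\ge0$, $\mathbb E\gamma_k^*\le C_\delta T^\delta\chi_k$.*

*(b) If $\kappa<4$ and $\xi>0$, then $\sum_{(1+\xi)L<k\le k_1}\gamma_k^{*2}=O_p(k_1/T)$ for any deterministic sequence $k_1$.*

*(c) $\|\hat\Omega-\Omega\|_\infty+\sum_{j\le n}\sum_{k\ge j}|\psi_{k-j}\gamma_k|\prec\zeta+nT^{-1/2}$.*

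*(d) W.h.p. $\|\hat\Omega\|_\infty+\|\hat\Omega^{-1}\|_\infty\le C$. Also $\min_\theta\mathrm{RSS}(\theta)/T\to\sigma^2$ in probability.*

*Proof.* For $k\ge1$, (4) gives $\sum_{|t|\le T}u_t^2u_{t-k}^2=V_k'+V_k''$, where
$$V_k'=\sum_{|t|\le T}\varepsilon_t^2\Pi_{t,k}\varepsilon_{t-k}^2h_{t-k}^2,\qquad V_k''=\sum_{|t|\le T}\varepsilon_t^2R_{t,k}u_{t-k}^2 .$$
The three factors in each term of $V_k''$ are independent, so $\mathbb EV_k''\le CT$. For $2<q<\bar\kappa$, subadditivity and independence give $\mathbb E(V_k')^{q/4}\le CT(\mathbb EA^{q/4})^k$. By Jensen's inequality,
$$\mathbb E(V_k')^{1/2}\le CT^{2/q}r^k .$$
Doob's inequality gives $\mathbb E(\gamma_k^{*2}\mid\mathcal A)\le C(V_k'+V_k'')/T^2$. Taking $q$ near $\bar\kappa$ proves (a) for $k\ge1$. It also proves (b), since then $\sum_{k>(1+\xi)L}(V_k')^{1/2}=o_p(T^{1/2})$.

For $k=0$, use
$$u_t^2-\sigma^2=(u_t^2-h_t)+\alpha\sum_{i\ge1}(\alpha+\beta)^{i-1}(u_{t-i}^2-h_{t-i}).$$
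The $u_t^2-h_t$ are martingale differences. Lemma 7(b) and Doob's inequality, with exponent $q/2$, give $\mathbb E\gamma_0^*\le CT^{2/q-1}$.

For (c), truncate each moving average at $i=m$, with negligible total error. Both terms are then at most $C\sum_{k=0}^{n+m}\gamma_k^*$, and (a) applies.

The entries of $\Omega$ decay geometrically, and its eigenvalues are bounded away from zero. Its inverse has bandwidth $p$, as for any AR($p$) covariance matrix. Hence $\|\Omega^{-1}\|_\infty\le C$, and (c) gives the first part of (d). The second follows from the ergodic theorem and $\|g(\theta_0)\|=o_p(1)$. □

Call a lag $k\in(m,n+m]$ *good* if
$$V_k\le(1+1/\log T)\sigma^4T\quad\text{and}\quad\max_{1\le t\le T}u_t^2u_{t-k}^2\le T/\log^2T .$$
Let $\mathcal K$ be the set of good lags and $\mathcal B=(m,n+m]\setminus\mathcal K$. Both sets are $\mathcal A$-measurable.

**Lemma 2.** *For $2\le q<\bar\kappa$, we have $|\mathcal B|+\sum_{k\in\mathcal B}|\sqrt T\gamma_k|^q\prec T^d$. In particular, $\mathcal B$ is empty w.h.p. if $d<0$.*

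*Proof.* Put $\bar V_k=\sum_{t=1}^T\bar u_t^2\bar u_{t-k}^2$. Uniformly in $k\le n+m$,
$$0\le V_k-\bar V_k\le2\sum_{|t|\le T}(u_t^2-\bar u_t^2)\sum_{|t|\le T}u_t^2,$$
and the right side is negligible.

Fix $q'\in(q,\bar\kappa)$ and $k>m$. The two factors in each summand of $\bar V_k$ are independent. So each summand has mean at most $\sigma^4$ and a bounded moment of order $q'/2$. Each shares innovations with at most $6m$ others, so the summands split into $6m+1$ classes of independent variables. Lemma 7(b) and Minkowski's inequality give
$$\mathbb E|\bar V_k-\mathbb E\bar V_k|^{q'/2}\le Cm^{q'/2}T .$$
Let $E_k$ be the event that $\bar V_k-\mathbb E\bar V_k>\sigma^4T/(2\log T)$ or that some summand exceeds $T/(2\log^2T)$. These moment bounds and Markov's inequality imply
$$\mathbb E[(1+\bar V_k/T)^{q'/2}1_{E_k}]\le T^{1-q'/2}(\log T)^C .$$
W.h.p., $E_k$ occurs for every $k\in\mathcal B$. Summing over $k$ and taking $q'$ near $\bar\kappa$ gives $\sum_{k\in\mathcal B}(1+V_k/T)^{q/2}\prec T^d$. Khintchine's inequality, applied given $\mathcal A$, completes the proof. □

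The part of the score that comes from good lags is $e^\circ=\Psi(\gamma1_{\mathcal K})$. The next lemma shows that fitting it gains less than the BIC penalty, for models of any size.

**Lemma 3.** *There is $\eta\in(0,1)$ such that w.h.p., for all $b\in\mathbb R^n$ and $J=\operatorname{supp}b$,*
$$T(b'e^\circ)^2\le\sigma^2\big[(1-\eta)|J\cap(m,n]|\log T+C|J\cap[1,m]|\log m\big]\,b'\hat\Omega b .$$

*Proof.* Fix a small $\delta>0$ and a large integer $K$. Put $\tilde b_k=\sum_{j\le k}b_j\psi_{k-j}$. Then $b'\Omega b=\sigma^2\|\tilde b\|^2$, and
$$Tb'e^\circ=\sum_{t=1}^Tu_tW_t,\qquad W_t=\sum_{k\in\mathcal K}\tilde b_ku_{t-k}.$$
For distinct $k,l\in\mathcal K$, the sum $\sum_tu_t^2u_{t-k}u_{t-l}$ is, given $\mathcal A$, a weighted sum of independent signs. Its variance is at most $CT^2/\log^2T$. By Lemma 7(c), w.h.p. all these sums have absolute value at most $CT/\sqrt{\log T}$.

If $|b|_0\le K$, then $\|\tilde b\|_1^2\le CK\|\tilde b\|^2$. Thus w.h.p., for all such $b$,
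$$\sum_tu_t^2W_t^2\le(1+\delta)\sigma^2T\,b'\Omega b .$$
Let $\ell_j=2\log m$ for $j\le m$ and $\ell_j=(a+\delta)\log T$ for $j>m$. Put $\ell(J)=\sum_{j\in J}\ell_j$. Then
$$\sum_{J\neq\emptyset}e^{-\ell(J)}\le\exp(1/m+T^{-\delta})-1\to0.$$
For each $J$ with $|J|\le K$, take a $\delta$-net of the unit sphere of $\mathbb R^J$ in the norm $(b'\Omega b)^{1/2}$. Its size is bounded in terms of $K$ and $\delta$. Lemma 7(c) and a union bound show that w.h.p.
$$T(b'e^\circ)^2\le\frac{2(1+\delta)}{(1-\delta)^2}\,\sigma^2\ell(\operatorname{supp}b)\,b'\Omega b\qquad\text{whenever }|b|_0\le K. \tag{6}$$

For general $b$, cut its ordered support after every $K$th element, with a uniformly random offset. This writes $b=\sum_lb^{(l)}$ with $|b^{(l)}|_0\le K$. Two indices $i,j$ are separated with probability at most $|i-j|/K$. Since $\Omega_{ij}$ decays geometrically, some offset satisfies
$$\sum_lb^{(l)\prime}\Omega b^{(l)}\le(1+C/K)\,b'\Omega b .$$
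Apply (6) to each block and use the Cauchy–Schwarz inequality. This extends (6) to all $b$, with an extra factor $1+C/K$. Since $2a<1$, the claim follows from Lemma 1(c) for small $\delta$ and large $K$. □

### A.2. Lower bounds

For $j>p$, put $Z_j=\sum_{i=0}^p\phi_i\gamma_{j-i}$.

**Lemma 4.**

*(a) If $\kappa<4$, then $\max_{p<j\le L}\Pr(|Z_j|<T^{-\delta}\zeta r^j)\to0$ for every $\delta>0$.*

*(b) If $\kappa=4$, there are $c,C>0$ such that, for each $M\ge1$, w.h.p.*
$$\Pr\big(|Z_{p+1}|>M\sqrt{\log T/T}\mid\mathcal A\big)\ge ce^{-CM^2}.$$

*(c) If $d>0$, $0<\xi<d/\kappa$ and $\delta>0$, then w.h.p.*
$$T\sum_{m<k\le n-p}(|\gamma_k|-T^{\xi-1/2})_+^2\ge T^{d-(\kappa-2)\xi-\delta}.$$

*Proof.* Parts (a) and (b) use the same decomposition. Let $\mathcal T\subset(j,T-j]$ be an $\mathcal A$-measurable set of times more than $2j$ apart. Then
$$TZ_j=W+\sum_{t\in\mathcal T}s_tb_t,\qquad b_t=|u_t|\sum_{i=0}^p\phi_i(u_{t-j+i}+u_{t+j-i}), \tag{7}$$
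where $W$ and the $b_t$ do not involve the signs at times in $\mathcal T$. Different $b_t$ involve disjoint sets of signs, and $s_{t-j}$ appears exactly once in $b_t$. Hence, given $\mathcal A$, the events $\{|b_t|\ge|u_tu_{t-j}|\}$ are independent, each with probability at least $1/2$.

(a) We may take $\delta$ small. Put $s_*=\kappa/4$ and $\mu_*=\Lambda'(s_*)$. Convexity gives
$$\Lambda(s_*)\le s_*\mu_*,\qquad\Lambda(s_*)+(1-s_*)\mu_*\le\Lambda(1)<0. \tag{8}$$
Set $z=T^{2/\kappa-\delta}r^j$ and $x=\alpha^{-1/2}zT^{\delta/4}e^{-(j-1)\mu_*/2}$. The first inequality in (8) shows that $x$ is non-increasing in $j$. Therefore
$$cT^{1/2-\delta}e^{-L\mu_*/2}\le x\le CT^{2/\kappa}\qquad(1\le j\le L).$$
The second shows that the constant $L\mu_*/\log T$ is less than one. Thus $1\le x\le T$ for small $\delta$ and large $T$.

Tilt the law of each $A_t$ by $A_t^{s_*}e^{-\Lambda(s_*)}$. Under the tilted law, $\log A_t$ has mean $\mu_*$ and finite variance. By Chebyshev's inequality, the event
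$$|\log\Pi_{t,j-1}-(j-1)\mu_*|\le(\delta/2)\log T$$
has tilted probability at least $1/2$, uniformly in $j\le L$. Its original probability is therefore at least
$$\tfrac12e^{(j-1)[\Lambda(s_*)-s_*\mu_*]}T^{-\kappa\delta/8}.$$
Intersect it with the events $|\varepsilon_t|\ge1$, $|\varepsilon_{t-j}|\ge1$ and $R_{t-j,m}\ge x$. These four events are independent. On their intersection,
$$|u_tu_{t-j}|\ge(\alpha\Pi_{t,j-1})^{1/2}x\ge z .$$
By (5) and the identity $r^{\kappa/2}=e^{\Lambda(s_*)}$, the intersection has probability at least $cT^{-1+\kappa\delta/4}$.

These intersections are independent as $t$ runs over the multiples of $3m$ in $(j,T-j]$. The number that occur tends to infinity in probability, uniformly in $j$. Let $\mathcal T$ be the corresponding times. Then the number of $t\in\mathcal T$ with $|b_t|\ge z$ also diverges, and Lemma 7(d) applied to (7) proves (a).

(b) Let $j=p+1$, and let $\mathcal T$ consist of the multiples of $2j+1$ in $(j,T-j]$. Define
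$$F_t=\alpha^j\min(R_{t-j,m},T^{1/8})^2\,1\{|\varepsilon_s|\ge1\text{ for }t-j\le s\le t\}\le u_t^2u_{t-j}^2 .$$
By (5), $\mathbb EF_t\ge c\log T$. The $F_t$ are $(m+j)$-dependent and bounded by $T^{1/4}$. So $\sum_{\mathcal T}F_t\ge cT\log T$ w.h.p., by Chebyshev's inequality.

Put $F_t'=F_t1\{b_t^2\ge F_t\}$. On the preceding event, $\sum_{\mathcal T}F_t'\ge cT\log T$ with conditional probability tending to one. Condition also on the signs outside $\mathcal T$. By (7) and Lemma 7(e), the tail probabilities of $|TZ_j|$ are at least one quarter of those of $|\sum_{\mathcal T}s_t\sqrt{F_t'}|$. The Berry–Esseen theorem, applied to this last sum, gives (b).

(c) For small $\delta_1>0$, put
$$z_1=T^{1/\kappa-\delta_1},\qquad z_2=T^{1/2+\xi-1/\kappa+2\delta_1},\qquad N_1=T^{d-\kappa\xi-3\kappa\delta_1}.$$
The $\bar u_t$ are independent along multiples of $m$. Fix $K$. By (5), Chernoff's bound and a union bound, the following hold w.h.p.:

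- There are $K$ times $t_l\in[2n,T-2n]$, more than $2n$ apart, with $|u_{t_l}|\ge z_1$.
- Every interval of length $n/2$ in $[1,T]$ contains at least $N_1$ times with $|u_t|\ge z_2$.

Choose the $t_l$ measurably with respect to $\mathcal A$. As in (7),
$$(T\gamma_k)_{m<k\le n-p}=W+\sum_{l=1}^Ks_{t_l}v_l,\qquad v_l(k)=|u_{t_l}|(u_{t_l-k}+u_{t_l+k}).$$
Given $\mathcal A$, the events $s_{t_l-k}=s_{t_l+k}$ are independent and have probability $1/2$. So w.h.p. each $v_l$ has at least $N_1/4$ coordinates of size at least $z_1z_2\ge2T^{\xi+1/2}$.

Consider the set of vectors whose Euclidean distance from the cube $\{\|v\|_\infty\le T^{\xi+1/2}\}$ is less than $T^{\xi+1/2}\sqrt{N_1/4}$. It is the open unit ball of a norm, and it contains none of the $v_l$. By Lemma 7(d), it contains $(T\gamma_k)$ with probability at most $CK^{-1/2}+o(1)$. Since $K$ is arbitrary, (c) follows on taking $3\kappa\delta_1<\delta$. □

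### A.3. The spurious autoregression

**Lemma 5.** *Let $\kappa<4$ and $\delta_0=(\kappa-2)(4-\kappa)/(2\kappa)$. W.h.p. there is a vector $\theta^b$, supported on $[1,m+p]$, with $\mathrm{RSS}(\theta^b)\le\mathrm{RSS}(\theta_0)$ and the following properties:*

*(a) $\max_{p<j\le m}|\theta_j^b-Z_j/\sigma^2|/\chi_j\prec\zeta$.*

*(b) $\sum_{j>(1+\xi)L}(\theta_j^b)^2=O_p(m/T)$ for every $\xi>0$.*

*(c) $g(\theta^b)=e^\circ+\Psi(\gamma1_{\mathcal B})+f$, where $T\|f\|^2\prec T^{d-\delta_0}$.*

*Proof.* Let $\pi_1,\dots,\pi_m$ be the least squares coefficients of $u_t$ on $u_{t-1},\dots,u_{t-m}$. Define $\theta^b$ by
$$1-\sum_j\theta_j^bB^j=\phi(B)\Big(1-\sum_k\pi_kB^k\Big).$$
Its residuals are $u_t-\sum_k\pi_ku_{t-k}$, which gives the bound on the RSS.

Lemma 1(a) gives $\max_{0\le k\le m}\gamma_k^*/\chi_k\prec1$. Moreover, $\chi_{|k-l|}\chi_l\le3\zeta\chi_k$. In the norm $\max_k|v_k|/\chi_k$, the matrix $(\hat\Gamma_{kl})_{1\le k,l\le m}-\sigma^2I$ therefore has operator norm $\prec\zeta$. A Neumann series yields
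$$\max_{1\le k\le m}|\pi_k-\gamma_k/\sigma^2|/\chi_k\prec\zeta .$$
This proves (a) and, with Lemma 1(b), also (b).

The score $g(\theta^b)$ is $\Psi$ applied to the sequence $\gamma_k-\sum_{l\le m}\hat\Gamma_{kl}\pi_l$. This sequence vanishes for $k\le m$, and the terms with $k>n+m$ contribute negligibly. For the remaining $k$, split the sum over $l$ at $m/2$. Up to a negligible term, Young's inequality and Lemma 1 give
$$\|f\|\le C\|\pi\|_1\Big(\sum_{m/2<k\le n+m}\gamma_k^{*2}\Big)^{1/2}+C\sum_{l>m/2}|\pi_l|\Big(\sum_{1\le k\le n+m}\gamma_k^{*2}\Big)^{1/2}\prec\zeta\sqrt{n/T}.$$
Finally, $n\zeta^2\le T^{d-\delta_0}$. □

## Appendix B. Proofs

### B.1. Deterministic bounds for the tuned estimator

Put $\nu=\sqrt{P/T}$. Let $\theta^\dagger$ be a reference vector with score $e=g(\theta^\dagger)$, and let $G$ be a set of lags. Define
$$D=\sum_{j\notin G}\min\{1,(\theta_j^\dagger/\nu)^2\},\qquad\bar s=|G|+D .$$
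Consider deterministic sequences of data that satisfy the following conditions.

**(C1)** $\|\hat\Omega\|_\infty+\|\hat\Omega^{-1}\|_\infty\le C$, $\ \min_\theta\mathrm{RSS}(\theta)/T\to\sigma^2$, and $\|e\|\to0$.

**(C2)** For a fixed $\eta\in(0,1)$, uniformly in $b$,
$$(b'e)^2\le\sigma^2\nu^2\big[(1-\eta)|\operatorname{supp}b\setminus G|+o(1)|\operatorname{supp}b\cap G|\big]\,b'\hat\Omega b .$$

**(C3)** $\bar s\nu^2\to0$ and, if $G\neq\emptyset$, $\ \min_{j\in G}(\theta_j^\dagger)^2/(\bar s\nu^2)\to\infty$.

Condition (C1) bounds the eigenvalues of $\hat\Omega$ above and below, and (C2) then implies $\|e\|_\infty\le C\nu$. We shall also use
$$|b'v|\le C\|v\|_\infty(|b|_0\,b'\hat\Omega b)^{1/2}. \tag{9}$$
By (9), condition (C2) persists with a smaller $\eta$ if $e$ changes by $o(\nu)$ in sup norm. When $G=\emptyset$, a change by a sufficiently small fixed multiple of $\nu$ is also allowed.

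**Proposition 1.** *Under (C1)–(C3), the following hold for large $T$.*

*(a) Both $\theta=\theta_I$ and $\theta=\hat\theta$ satisfy $|\theta|_0+\|\theta-\theta^\dagger\|^2/\nu^2\le C\bar s$. The constant depends only on $\sigma^2$, $\eta$ and the bound in (C1).*

*(b) If $D=o(1+|G|)$, then $G\subset\hat S$ and $|\hat S\setminus G|=o(1+|G|)$.*

*(c) If $\theta^\dagger=\theta_0$ and $G=S$, then $\hat S=S$ and $\|\hat\theta-\hat\theta_{ols}\|\le C\nu^{1+\tau}$ for each $\tau$ in the grid.*

*Proof.* Fix $M\ge1$. Let $N=\{j:|\theta_j^\dagger|>M\nu\}$, $\theta^*=\theta^\dagger1_N$ and $e^*=g(\theta^*)$. Then $G\subset N$, $|N\setminus G|\le D$, and
$$\|\theta^*-\theta^\dagger\|^2+\|e^*-e\|^2\le CD\nu^2,\qquad\|e^*\|_\infty\le C\nu .$$
In particular, $\mathrm{RSS}(\theta^*)/T\to\sigma^2$. For $\Delta=\theta-\theta^*$,
$$\mathrm{RSS}(\theta)-\mathrm{RSS}(\theta^*)=T(\Delta'\hat\Omega\Delta-2\Delta'e^*). \tag{10}$$

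*Step 1: a lower bound on the criterion.* For $J\supset\operatorname{supp}\theta$, let $\mathrm{IC}(\theta,J)$ be the criterion with $|J|$ in place of $|\theta|_0$. Condition (C2) gives
$$2|\Delta'e|\le(1-\eta/2)\Delta'\hat\Omega\Delta+\sigma^2\nu^2[(1-\eta/2)|J\setminus G|+CD+o(|G|)].$$
Also, $2|\Delta'(e^*-e)|\le(\eta/4)\Delta'\hat\Omega\Delta+CD\nu^2$.

Suppose that $\mathrm{IC}(\theta,J)\le\mathrm{IC}(\theta^*)+o(T)$. Then $\mathrm{RSS}(\theta)/T\to\sigma^2$ by (C1) and (C3). By the mean value theorem, the difference of the logarithmic terms is (10) divided by $\sigma^2+o(1)$. Consequently,
$$\frac{\mathrm{IC}(\theta,J)-\mathrm{IC}(\theta^*)}P\ge c\frac{\|\Delta\|^2}{\nu^2}+c|J\setminus G|-|G\setminus J|-CD-o(|G|). \tag{11}$$

*Step 2: an upper bound along the path.* This step is the standard LASSO argument (Bickel et al. 2009), centred at $\theta^*$. Choose $\bar\mu=C\nu\ge\max(\nu,2\|e^*\|_\infty)$. Let $\theta$ solve (2) with slopes $\mu_j=\lambda w_j/(2T)$ that are finite on $N$ and at least $\bar\mu$ off $N$. Put
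$$H=\sum_{j\in N}(e_j^{*2}+\mu_j^2).$$
Comparing (2) at $\theta$ and $\theta^*$ gives
$$\Delta'\hat\Omega\Delta\le2\sum_{j\in N}(|e_j^*|+\mu_j)|\Delta_j|,\qquad\mathrm{RSS}(\theta)-\mathrm{RSS}(\theta^*)\le2T\sum_{j\in N}\mu_j|\Delta_j| .$$
Thus $\|\Delta\|^2\le CH$. If $j\notin N$ and $\theta_j\ne0$, the Karush–Kuhn–Tucker (KKT) conditions give $|(\hat\Omega\Delta)_j|\ge\nu/2$. There are at most $CH/\nu^2$ such indices. Taking $b=e1_N$ in (C2) bounds the first part of $H$. Altogether,
$$\mathrm{IC}(\theta)-\mathrm{IC}(\theta^*)\le CPH/\nu^2,\qquad H\le\nu^2[CD+o(|G|)]+\sum_{j\in N}\mu_j^2. \tag{12}$$

*Step 3: part (a).* Take $M=1$ and $\mu_j\equiv\bar\mu$. By (3) and (12),
$$\mathrm{IC}(\hat\theta)\le\mathrm{IC}(\theta_I)\le\mathrm{IC}(\theta^*)+CP\bar s.$$
Now (11) proves (a). When $G=\emptyset$, parts (b) and (c) follow from (a). Assume from now on that $G\ne\emptyset$.

*Step 4: part (b).* Here $\bar s\le C|G|$. By (a) and (C3), both estimates are non-zero on $G$. Let $\mu_I$ be the slope chosen in the first step. The KKT conditions give $\|g(\theta_I)\|_\infty\le\mu_I$, with $|g_j(\theta_I)|=\mu_I$ on $G$.

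Since $g(\theta_I)=e-\hat\Omega(\theta_I-\theta^\dagger)$, part (a) gives $|G|\mu_I^2\le C|G|\nu^2$. Hence
$$\|\theta_I-\theta^\dagger\|_\infty=\|\hat\Omega^{-1}[e-g(\theta_I)]\|_\infty\le C_1\nu .$$
Now use Steps 1 and 2 with $M=\max(1,2C_1)$. Off $N$ we have $|\theta_{I,j}|\le2M\nu$, and on $N$ we have $|\theta_{I,j}|\ge|\theta_j^\dagger|/2$. The second-step path contains the solution $\theta^c$ with slopes
$$\mu_j=\bar\mu\,(2M\nu/|\theta_{I,j}|)^\tau .$$
These slopes are at least $\bar\mu$ off $N$, at most $C\nu$ on $N$, and $o(\nu)$ uniformly on $G$. By (12),
$$\mathrm{IC}(\hat\theta)\le\mathrm{IC}(\theta^c)\le\mathrm{IC}(\theta^*)+P[CD+o(|G|)].$$
Since $G\subset\hat S$, (11) proves (b).

*Step 5: part (c).* Here $D=0$ and $|G|$ is fixed, so $\hat S=S$. Also $H=o(\nu^2)$, so $\theta^c$ has support $S$ by Step 2. Its slopes on $S$ are $O(\nu^{1+\tau})$, and the KKT conditions give $\|\theta^c-\hat\theta_{ols}\|\le C\nu^{1+\tau}$. The supports of $\hat\theta$ and $\theta^c$ agree, so $\mathrm{RSS}(\hat\theta)\le\mathrm{RSS}(\theta^c)$. Therefore $\|\hat\theta-\hat\theta_{ols}\|\le C\|\theta^c-\hat\theta_{ols}\|$. □

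**Lemma 6.** *Assume the first two conditions in (C1). Let $\mathrm{RSS}(\theta)\le CT$ and $\mu/\nu\to\infty$. Put $\Phi=\sum_j(|g_j(\theta)|-\mu)_+^2$. Then, for large $T$,*
$$\mathrm{IC}(\hat\theta)-\mathrm{IC}(\theta)\le-cT\Phi+CT\mu^2|\theta|_0+P\,\#\{j:|g_j(\theta)|>\mu/2\}.$$

*Proof.* Let $\theta_\mu$ be the LASSO solution with slope $\mu$, and put $\Delta=\theta_\mu-\theta$. The KKT conditions give $\|g(\theta_\mu)\|_\infty\le\mu$, and $\Delta_jg_j(\theta_\mu)\ge0$ off the support of $\theta$. Hence
$$[\mathrm{RSS}(\theta)-\mathrm{RSS}(\theta_\mu)]/T=\Delta'\hat\Omega\Delta+2\Delta'g(\theta_\mu)\ge c\|\Delta\|^2-C\mu^2|\theta|_0 .$$
Since $\hat\Omega\Delta=g(\theta)-g(\theta_\mu)$, we have $\|\Delta\|^2\ge c\Phi$ and
$$|\theta_\mu|_0\le\#\{j:|g_j(\theta)|>\mu/2\}+C\|\Delta\|^2/\mu^2 .$$
Combine these bounds with $\log x\le x-1$, $P/\mu^2=o(T)$, and (3). □

Below we apply these results on events of probability tending to one, on which each $o_p(1)$ term is bounded by a deterministic null sequence. In every application, (C1) follows from Lemma 1.

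For $\kappa<4$, we often use the reference vector
$$\theta^\dagger=\theta_0+\hat\Omega^{-1}[g(\theta_0)-e^\circ]. \tag{13}$$
Its score is $e^\circ$. By Lemma 3, it satisfies (C2) for every $G\subset[1,m]$ and $P\ge\log T$. Lemmas 2 and 5(c) give
$$T\|\theta^\dagger-\theta^b\|^2\prec T^d,\qquad D\le m+p+\|\theta^\dagger-\theta^b\|^2/\nu^2. \tag{14}$$

### B.2. Proof of Theorem 4

(a) Put $U=\sum_{t=1-m}^Tu_t^4$. We have $\hat K\ge1$. Since $u_t=\phi(B)y_t$ and the presample terms sum to $O_p(m^2)$, we also have $U=O_p(T\hat K)$.

For $2<q<\bar\kappa$, the inequality $\sum y_t^4\le(\sum|y_t|^q)^{4/q}$ gives $\hat K=O_p(T^{4/q-1})$. Thus $\nu\to0$ in probability. By (5), $\max_{1\le t\le T}|u_t|\ge T^{1/\kappa-\delta}$ w.h.p. for each $\delta>0$. Therefore $\hat K=T^{4/\kappa-1+o_p(1)}$ when $\kappa<4$.

Take $\theta^\dagger=\theta_0$ and $G=S$. By Lemma 3 and (9), Proposition 1 applies once $\|g(\theta_0)-e^\circ\|_\infty=o_p(\nu)$. It suffices to show that
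$$\max_{k\in[1,m]\cup\mathcal B}|\gamma_k|=o_p(\nu). \tag{15}$$
For $k\le m$ we have $V_k\le U$. Lemma 7(c) gives
$$\max_{1\le k\le m}\gamma_k^2=O_p(U\log m/T^2)=o_p(\nu^2).$$
If $d<0$, then $\mathcal B$ is empty w.h.p. Otherwise $\kappa<4$, and $\max_{\mathcal B}T\gamma_k^2\prec T^d$. Moreover,
$$d<4/\kappa-1, \tag{16}$$
because $\kappa/2+4/\kappa\ge2\sqrt2>2+a$. This proves (15). Parts (a) and (c) of Proposition 1 now give sign consistency.

(b) Use (13) with $G=\emptyset$. Condition (C3) follows from (14). Proposition 1(a) and (14) give $T\|\hat\theta-\theta^b\|^2\prec P+T^d$. Lemmas 4(a) and 5(a) give $T(\theta_{p+1}^b)^2\ge T^{4/\kappa-1-\delta'}$ w.h.p., for every $\delta'>0$. By (16) and the bound on $P$, we conclude that $\hat\theta_{p+1}\ne0$ w.h.p. □

### B.3. Proof of Theorem 1

If $\kappa>4$, then $U=O_p(T)$ and $d<0$. So (15) holds with $P=\log T$, and Proposition 1(c) applies. The oracle statement follows from $\sqrt T\nu^{1+\tau}\to0$. If $\kappa<4$, apply Theorem 4(b).

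It remains to treat $\kappa=4$. W.h.p. $\max_{|t|\le2T}h_t\le T$, and $\mathbb E(h_t^21_{h_t\le T})\le C\log T$ by Lemma 7(a). If $h_{t-k}$ is truncated in this way, $V_k'$ has mean at most $C(\alpha+\beta)^kT\log T$. Also $\mathbb E(V_k'')^{3/2}\le CT^{3/2}$, so $\max_{k\le m}V_k''=O_p(Tm^{2/3})$.

Let $\rho=(\alpha+\beta)^{1/2}$. Apply Markov's inequality to the truncated version of $\sum_{k\le m}\rho^{-k}V_k'$. This gives an $\mathcal A$-measurable event, of probability at least $1/2$ for large $T$, on which
$$V_k\le CT[\rho^k\log T+(\log T)^{6/7}],\qquad1\le k\le m .$$
Fix a small $\xi>0$ and an integer $R\ge p+1$. On this event, Lemma 7(c) gives
$$\Pr\Big(\max_{R<k\le m}|\gamma_k|>\xi\nu\ \Big|\ \mathcal A\Big)\le C\exp(-c\rho^{-R})+o(1), \tag{17}$$
with $c$ and $C$ independent of $R$.

Define $\theta^\dagger$ by
$$\sum_j(\theta_j^\dagger-\theta_{0,j})B^j=\sigma^{-2}\phi(B)\sum_{k=1}^R\gamma_kB^k .$$
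Then $\theta_{p+1}^\dagger=Z_{p+1}/\sigma^2$ and $\Omega(\theta^\dagger-\theta_0)=\Psi(\gamma1_{[1,R]})$. By Lemma 1, the score of $\theta^\dagger$ is $\Psi(\gamma1_{(R,\infty)})+o_p(\nu)$ in sup norm.

The set $\mathcal B$ is empty w.h.p. So, outside the event in (17), this score is w.h.p. within $C\xi\nu$ of $e^\circ$. Choose $\xi$, independently of $R$, so that (C2) holds with $G=\emptyset$. Since $D\le R+p$, Proposition 1(a) gives $\|\hat\theta-\theta^\dagger\|^2\le CR\nu^2$. Thus $p+1\in\hat S$ if, in addition, $|Z_{p+1}|>C\sqrt R\,\nu$. By Lemma 4(b),
$$\liminf_T\Pr(p+1\in\hat S)\ge\tfrac12\big[ce^{-CR}-C\exp(-c\rho^{-R})\big].$$
The right side is positive for large $R$. □

### B.4. Proof of Theorem 2

(a) Here $d<0$. Use (13) and put
$$G=\{j\le L:|\theta_j^\dagger|\ge\nu\log T\}.$$
Fix $\xi\in(0,1)$. For $p<j\le(1-\xi)L$, we have $\zeta r^j\ge T^{-1/2+c\xi}$ and $\chi_j\le2\zeta r^j$. By Lemma 4(a) and Markov's inequality, all but $o_p(L)$ of these lags satisfy $|Z_j|\ge T^{-\delta}\zeta r^j$. For small $\delta$, Lemma 5(a) and (14) show that w.h.p. all such lags belong to $G$. Since $\xi$ is arbitrary, $|G|=L-o_p(L)$.

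Lemma 5(b) and (14) also give
$$\sum_{j>(1+\xi)L}(\theta_j^\dagger)^2=O_p(m/T)=o_p(L\nu^2). \tag{18}$$
Hence $D\le\xi L+o_p(L)$ for every $\xi$, so $D=o_p(L)$. Condition (C3) holds because $\log^2T/L\to\infty$. Proposition 1(b) completes the proof of (a).

(b) Here $d\ge0$. Proposition 1(a), with (13) and $G=\emptyset$, gives $|\hat S|\prec T^d$ by (14). The set $\hat S$ is non-empty w.h.p. by Theorem 4(b). This settles the case $d=0$.

Let $d>0$, which implies $\kappa<3$. Fix $0<\xi<\min(d/\kappa,\delta_0)$. We apply Lemma 6 to $\theta^b$ with $\mu=T^{\xi-1/2}/\|\phi\|_1$.

For $m<k\le n-p$, Lemma 5(c) and the identity $\phi(B)\sum_i\psi_iB^i=1$ give
$$\gamma_k=\sum_{i=0}^p\phi_i[g_{k+i}(\theta^b)-f_{k+i}].$$
So the vector $(\gamma_k)_{m<k\le n-p}$ is within Euclidean distance $\|\phi\|_1(\Phi^{1/2}+\|f\|)$ of the cube $\{\|v\|_\infty\le T^{\xi-1/2}\}$. By Lemma 4(c) and the bound on $f$,
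$$T\Phi\ge T^{d-(\kappa-2)\xi-\delta}\quad\text{w.h.p., for every }\delta>0 .$$
The other terms in Lemma 6 are of smaller polynomial order. Indeed, $T\mu^2|\theta^b|_0\prec T^{2\xi}$. Also, $\|e^\circ\|_\infty=O_p(\nu)$ and $T\|g(\theta^b)-e^\circ\|^2\prec T^d$, so
$$\#\{j:|g_j(\theta^b)|>\mu/2\}\prec T^{d-2\xi}.$$
As $\kappa-2<1$, we obtain $\mathrm{IC}(\hat\theta)\le\mathrm{IC}(\theta^b)-T^{d-\xi}$ w.h.p. Since $P|\theta^b|_0\prec1$, it follows that $\mathrm{RSS}(\theta^b)-\mathrm{RSS}(\hat\theta)\ge cT^{d-\xi}$ w.h.p.

Put $J=\hat S\cup[1,m+p]$. The same difference is at most $CT\|g(\theta^b)1_J\|^2$. Fix $q\in(2,\kappa)$. Lemmas 2 and 5(c), with Hölder's inequality, now give
$$T^{d-\xi}\prec|J|+|J|^{1-2/q}T^{2d/q}+T^{d-\delta_0}.$$
Therefore $|J|\ge T^{d-2q\xi/(q-2)}$ w.h.p. Since $\xi$ can be arbitrarily small, (b) follows. □

### B.5. Proof of Theorem 3

Use (13), and let $\theta^*$ be as in the proof of Proposition 1 with $M=1$. By (10), any $\theta=\theta^*+\Delta$ satisfies
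$$\mathrm{RSS}(\theta)-\mathrm{RSS}(\theta^*)\le CT\big(\|\Delta\|^2+\nu|\Delta|_0^{1/2}\|\Delta\|\big). \tag{19}$$

First let $d<0$, and take $G$ as in B.4(a). Fix $\xi\in(0,1)$, and put $k_0=\lceil(1+\xi)L\rceil$ and $\theta=\theta^\dagger1_{[1,k_0]}$. By (18) and $D=o_p(L)$, we have $\|\Delta\|^2=o_p(L\nu^2)$ and $|\Delta|_0=O_p(L)$. So (19) shows that the criterion at order $k_0$, and hence at order $\hat p$, is at most
$$\mathrm{IC}(\theta^*)+P[\xi+o_p(1)]L .$$
Apply (11) to the least squares fit of order $\hat p$, with $J=[1,\hat p]$. It shows first that this fit is within $C\sqrt L\,\nu$ of $\theta^*$, which forces $G\subset J$. It then gives $0\le\hat p-|G|\le[C\xi+o_p(1)]L$. Since $\xi$ is arbitrary, $\hat p/L\to1$ in probability.

Now let $d\ge0$, and take $G=\emptyset$ and $\theta=\theta^b$. By (14) and (19), the criterion at order $m+p$ exceeds $\mathrm{IC}(\theta^*)$ by at most a quantity $\prec T^d$. Thus (11) gives $\hat p\prec T^d$.

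Put $a'=a-(\kappa-2)/4$, which exceeds $d$. W.h.p. $\hat p\le\lfloor T^{a'}\rfloor$, so $\hat p$ equals the estimate computed with $a'$ in place of $a$. Each such replacement lowers $d$ by $(\kappa-2)/4$. After finitely many replacements, the first case applies. □

## Appendix C. Auxiliary Lemmata

We collect the published results used above. The $s_t$ are independent uniform signs.

**Lemma 7.**

*(a) (Kesten 1973; Goldie 1991.) Under Assumption DGP, $x^{\kappa/2}\Pr(h_t>x)$ has a finite positive limit as $x\to\infty$.*

*(b) (von Bahr and Esseen 1965.) For martingale differences $X_t$ and $1\le q\le2$, $\ \mathbb E|\sum_tX_t|^q\le2\sum_t\mathbb E|X_t|^q$.*

*(c) (See de la Peña 1999.) If each $b_t$ depends only on signs before time $t$, then for $x,v>0$,*
$$\Pr\Big(\Big|\sum_ts_tb_t\Big|\ge x,\ \sum_tb_t^2\le v\Big)\le2e^{-x^2/(2v)} .$$

*(d) (Kleitman 1970; see Bollobás 1986, Chapter 4.) If $v_1,\dots,v_K$ have norm at least one in a normed space, then for every vector $W$,*
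$$\Pr\Big(\Big\|W+\sum_ls_lv_l\Big\|<1\Big)\le2^{-K}\binom K{\lfloor K/2\rfloor}\le CK^{-1/2}.$$

*(e) (Symmetry and the contraction principle; Ledoux and Talagrand 1991, Theorem 4.4.) For real constants $W$ and $|b_t'|\le|b_t|$, and $x>0$,*
$$\Pr\Big(\Big|W+\sum_ts_tb_t\Big|>x\Big)\ge\tfrac14\Pr\Big(\Big|\sum_ts_tb_t'\Big|>x\Big).$$
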